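# A short convergence proof for the multiple-set split equality common fixed-point problem of firmly quasi-nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Zong proved weak convergence of a parallel, a cyclic and two mixed self-adaptive algorithms for the multiple-set split equality common fixed-point problem in real Hilbert spaces. They assume that the problem is consistent, that the operators are firmly quasi-nonexpansive and satisfy the demiclosedness principle, and that the parallel weights are eventually bounded away from zero. We give a short, self-contained proof of all four theorems under the same assumptions and for the same step sizes. The additive margin in the step-size rule is also a relative margin, so each iteration decreases the squared distance to any solution by at least a fixed multiple of the whole residual. This one inequality yields all the limits that the proof needs.

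**MSC:** 47H09; 47H10; 47J25

**Keywords:** Multiple-set split equality common fixed-point problem; Firmly quasi-nonexpansive operator; Self-adaptive step size; Weak convergence; Hilbert space

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and operators $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$. Writing $F(\cdot)$ for the fixed-point set, the multiple-set split equality common fixed-point problem (MSECFP) asks for

$$x^*\in\bigcap_{i=1}^pF(U_i),\qquad y^*\in\bigcap_{j=1}^rF(T_j)\quad\text{with}\quad Ax^*=By^*.\tag{1.1}$$

For projections onto nonempty closed convex sets $C_i$ and $Q_j$, this becomes the multiple-set split equality problem (MSEP), which asks for

$$x^*\in\bigcap_{i=1}^pC_i,\qquad y^*\in\bigcap_{j=1}^rQ_j\quad\text{with}\quad Ax^*=By^*.\tag{1.2}$$

The case $p=r=1$ is due to Moudafi [1]. For that case, Moudafi and Al-Shemas [2] studied the iteration

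$$\begin{cases}x_{n+1}=U\bigl(x_n-\gamma_nA^*(Ax_n-By_n)\bigr),\\ y_{n+1}=T\bigl(y_n+\gamma_nB^*(Ax_n-By_n)\bigr),\end{cases}\tag{1.3}$$

whose admissible steps depend on $\|A\|$ and $\|B\|$. López et al. [3] used steps computed from the current iterate for the split feasibility problem. For the split common fixed-point problem, where $H_2=H_3$ and $B=I$, Wang [4] introduced

$$x_{n+1}=x_n-\tau_n\bigl[x_n-Ux_n+A^*(I-T)Ax_n\bigr],\qquad\tau_n=\frac{\|x_n-Ux_n\|^2+\|(I-T)Ax_n\|^2}{\|x_n-Ux_n+A^*(I-T)Ax_n\|^2}.\tag{1.4}$$

Zhao and Zong [5] gave four algorithms of this type for (1.1). Their main result, [5, Theorem 3.1], is weak convergence of the parallel algorithm under assumptions (A1)–(A3) below, with weights eventually bounded away from zero. Their proof estimates the two variables separately and keeps two different decrement terms. From the second term it deduces that $A^*(Ax_n-By_n)$ and $B^*(Ax_n-By_n)$ tend to zero. A further estimate, which uses boundedness of the iterates, then recovers $Ax_n-By_n\to0$. The computation is redone for the cyclic and mixed algorithms.

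We reprove these theorems under the same hypotheses. The simplification comes from the inequality

$$\mu-\epsilon\le(1-\epsilon)\mu\qquad(\mu\le1,\ \epsilon>0).$$

Applied to the step-size rule, it allows the linear and the quadratic term of a step to be compared with the same residual. The two decrements merge into one, and the recovery argument is no longer needed.

The other ingredients are known. The product-space form of the split equality problem is standard; see [6, 7]. Comparing a step with a sum of squared residuals underlies (1.4) and Pierra's extrapolation [8]; see also [9, Corollary 3.4]. Step sizes with a relative margin occur, for example, in [3]. The final step is Opial's argument [10], and the treatment of cyclic indices is the usual one for intermittent control [11]. We prove what we use from these sources.

## 2 Preliminaries

### 2.1 Concepts

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. A weak cluster point is the weak limit of a subsequence.

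**Definition 2.1** An operator $T$ on a real Hilbert space is *firmly quasi-nonexpansive* if $F(T)\ne\emptyset$ and

$$\langle x-Tx,x-q\rangle\ge\|x-Tx\|^2\quad\text{for all }x\text{ and all }q\in F(T).\tag{2.1}$$

Expanding the square shows that (2.1) is the same as $\|Tx-q\|^2\le\|x-q\|^2-\|x-Tx\|^2$.

**Definition 2.2** The operator $I-T$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ together imply $Tx=x$.

### 2.2 Mathematical model

Give $H=H_1\times H_2$ the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and define $G:H\to H_3$ by

$$G(x,y)=Ax-By,\qquad\text{so that}\qquad G^*e=(A^*e,-B^*e).$$

Let $\Gamma\subset H$ be the solution set of (1.1). The operator $G$ vanishes on $\Gamma$.

### 2.3 A well-known lemma

**Lemma 2.1** (Opial [10]) *Let $S\subset H$ be nonempty. Suppose that $\|z_n-z\|$ converges for each $z\in S$ and that all weak cluster points of $\{z_n\}$ lie in $S$. Then $\{z_n\}$ converges weakly to a point of $S$.*

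*Proof* The sequence is bounded, so it suffices to show that any two weak cluster points $z',z''$ coincide. The numbers

$$2\langle z_n,z'-z''\rangle=\|z_n-z''\|^2-\|z_n-z'\|^2+\|z'\|^2-\|z''\|^2$$

converge. Taking their limit along the two subsequences gives $\langle z',z'-z''\rangle=\langle z'',z'-z''\rangle$, that is, $z'=z''$. □

## 3 Parallel and cyclic iterative algorithms

The standing assumptions are those of [5].

- **(A1)** $\Gamma\ne\emptyset$.
- **(A2)** Every $U_i$ and $T_j$ is firmly quasi-nonexpansive, and every $I-U_i$ and $I-T_j$ is demiclosed at the origin.
- **(A3)** The weights $\alpha_n^i,\beta_n^j\ge0$ satisfy $\sum_{i=1}^p\alpha_n^i=\sum_{j=1}^r\beta_n^j=1$ for all $n$. The cyclic indices are $i(n)=(n\bmod p)+1$ and $j(n)=(n\bmod r)+1$.

**Algorithm 3.1** ([5]) Fix $\tau\in(0,1)$ and a small $\epsilon>0$. From any $z_0=(x_0,y_0)\in H$, generate $z_n=(x_n,y_n)$ by

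$$\begin{cases}x_{n+1}=x_n-\tau_n\bigl[x_n-\sum_i\alpha_n^iU_ix_n+A^*(Ax_n-By_n)\bigr],\\[2pt] y_{n+1}=y_n-\tau_n\bigl[y_n-\sum_j\beta_n^jT_jy_n-B^*(Ax_n-By_n)\bigr].\end{cases}\tag{3.1}$$

Here $\tau_n=\tau$ if $Ax_n=By_n$, and otherwise

$$\epsilon<\tau_n<\min\{1,\rho_n\}-\epsilon,\qquad\rho_n=\frac{\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}=\frac{\|Gz_n\|^2}{\|G^*Gz_n\|^2}.\tag{3.2}$$

**Remark 3.1** If $Gz_n\ne0$, the denominator is nonzero because $\langle G^*Gz_n,z_n\rangle=\|Gz_n\|^2$. Moreover $\rho_n\ge\|G\|^{-2}$, so for small $\epsilon$ the interval in (3.2) is never empty. Decreasing $\epsilon$ only enlarges this interval, so we may and do assume $\epsilon\le\tau\le1-\epsilon$.

**Lemma 3.1** *For every $n$,*

$$\epsilon\le\tau_n\le1-\epsilon\qquad\text{and}\qquad\tau_n\|G^*Gz_n\|^2\le(1-\epsilon)\|Gz_n\|^2.\tag{3.3}$$

*Proof* This is clear if $Gz_n=0$. Otherwise $\mu=\min\{1,\rho_n\}$ is at most $1$, so $\epsilon<\tau_n<\mu-\epsilon\le(1-\epsilon)\min\{1,\rho_n\}$. □

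**Theorem 3.1** ([5, Theorem 3.1]) *Assume (A1)–(A3), and let $\liminf_n\alpha_n^i>0$ and $\liminf_n\beta_n^j>0$ for all $i,j$. Then the iterates $(x_n,y_n)$ of Algorithm 3.1 converge weakly to a solution of (1.1), and $\|Ax_n-By_n\|$, $\|x_{n+1}-x_n\|$ and $\|y_{n+1}-y_n\|$ tend to zero.*

*Proof* The iteration reads $z_{n+1}=z_n-\tau_nd_n$, where $d_n=w_n+G^*Gz_n$ and

$$w_n=\Bigl(\sum_i\alpha_n^i(x_n-U_ix_n),\ \sum_j\beta_n^j(y_n-T_jy_n)\Bigr).$$

Define the residuals

$$R_n=\sum_i\alpha_n^i\|x_n-U_ix_n\|^2+\sum_j\beta_n^j\|y_n-T_jy_n\|^2,\qquad E_n=R_n+\|Gz_n\|^2.$$

Let $z\in\Gamma$. Inequality (2.1) and $Gz=0$ give

$$\langle d_n,z_n-z\rangle=\langle w_n,z_n-z\rangle+\|Gz_n\|^2\ge E_n.\tag{3.4}$$

Convexity of $\|\cdot\|^2$ gives $\|w_n\|^2\le R_n$, so by (3.3),

$$\tau_n\|d_n\|^2\le2\tau_nR_n+2\tau_n\|G^*Gz_n\|^2\le2(1-\epsilon)E_n.\tag{3.5}$$

Consequently,

$$\|z_{n+1}-z\|^2=\|z_n-z\|^2-2\tau_n\langle d_n,z_n-z\rangle+\tau_n^2\|d_n\|^2\le\|z_n-z\|^2-2\epsilon\tau_nE_n.\tag{3.6}$$

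Thus $\|z_n-z\|$ converges and $\sum_n\tau_nE_n<\infty$. Since $\tau_n\ge\epsilon$, we get $E_n\to0$, and in particular $Gz_n\to0$. By (3.5), also $\|z_{n+1}-z_n\|^2\le2\tau_nE_n\to0$.

Now let $z_{n_k}\rightharpoonup(\tilde x,\tilde y)$. Then $G(\tilde x,\tilde y)=0$, because $G$ is weakly continuous. From $\alpha_n^i\|x_n-U_ix_n\|^2\le E_n$ and $\liminf_n\alpha_n^i>0$ we get $x_n-U_ix_n\to0$, so $U_i\tilde x=\tilde x$ by (A2). In the same way $T_j\tilde y=\tilde y$. Hence $(\tilde x,\tilde y)\in\Gamma$, and Lemma 2.1 applies with $S=\Gamma$. □

The cyclic method is the special case in which all the weight sits on one index.

**Algorithm 3.2** ([5]) Run Algorithm 3.1 with $\alpha_n^{i(n)}=\beta_n^{j(n)}=1$ and all other weights zero. The two sums in (3.1) become $U_{i(n)}x_n$ and $T_{j(n)}y_n$.

**Theorem 3.2** *Assume (A1)–(A3). The conclusions of Theorem 3.1 hold whenever there is an integer $s\ge0$ such that*

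$$\liminf_{n\to\infty}\max_{n\le m\le n+s}\alpha_m^i>0,\qquad\liminf_{n\to\infty}\max_{n\le m\le n+s}\beta_m^j>0\qquad\text{for all }i,j.\tag{3.7}$$

*In particular they hold for Algorithm 3.2, which is [5, Theorem 3.2].*

*Proof* The preceding proof used the lower bounds on the weights only to obtain $U_i\tilde x=\tilde x$ and $T_j\tilde y=\tilde y$. Fix $i$, and let $m_k$ maximize $\alpha_m^i$ over $n_k\le m\le n_k+s$. Since $z_{n+1}-z_n\to0$, we still have $x_{m_k}\rightharpoonup\tilde x$. Since $\liminf_k\alpha_{m_k}^i>0$ and $E_{m_k}\to0$, we have $x_{m_k}-U_ix_{m_k}\to0$. So $U_i\tilde x=\tilde x$ by (A2), and likewise $T_j\tilde y=\tilde y$. Cyclic weights satisfy (3.7) with $s=\max\{p,r\}$. □

**Corollary 3.1** *Suppose that MSEP (1.2) has a solution and that the weights satisfy (A3) and (3.7). With $U_i=P_{C_i}$ and $T_j=P_{Q_j}$, the iterates of Algorithm 3.1 converge weakly to a solution of (1.2), and the three limits of Theorem 3.1 hold.*

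*Proof* We check (A2). For a projection $P_C$, (2.1) is the characterizing inequality $\langle x-P_Cx,q-P_Cx\rangle\le0$ for $q\in C$. If $x_k\rightharpoonup x$ and $x_k-P_Cx_k\to0$, then $P_Cx_k\rightharpoonup x$, and $x\in C$ because $C$ is weakly closed. □

## 4 Mixed cyclic and parallel iterative algorithms

**Algorithm 4.1** ([5]) Run Algorithm 3.1 with $\beta_n^{j(n)}=1$, so that it is parallel in $x$ and cyclic in $y$.

**Algorithm 4.2** ([5]) Run Algorithm 3.1 with $\alpha_n^{i(n)}=1$, so that it is cyclic in $x$ and parallel in $y$.

**Theorem 4.1** ([5, Theorems 4.1 and 4.2]) *Assume (A1)–(A3). The conclusions of Theorem 3.1 hold for Algorithm 4.1 if $\liminf_n\alpha_n^i>0$ for all $i$, and for Algorithm 4.2 if $\liminf_n\beta_n^j>0$ for all $j$.*

*Proof* In both cases (3.7) holds with $s=\max\{p,r\}$. □

Corollary 3.1 therefore contains all four corollaries of [5] on the MSEP.

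## 5 Results and discussion

The analytic content of the four theorems is (3.4)–(3.6). The term $\|Ax_n-By_n\|^2$ stays in the decrement throughout, so the passage through [5, (3.13)] and back via [5, (3.3)] disappears. The auxiliary identities and inequalities of [5, Lemmas 2.1–2.3] are replaced by convexity of the squared norm.

The argument also needs none of the theory of Landweber operators. That theory treats the coupling term as an additional nonlinear operator, whose demiclosedness must then be verified. In [12, Theorem 8(iv)] this verification is a recovery estimate of the same kind as the one in [5].

The proof also gives two further facts.

**Remark 5.1** Under (A1)–(A3), summing (3.6) gives

$$\sum_{n\ge0}E_n\le\frac{\operatorname{dist}(z_0,\Gamma)^2}{2\epsilon^2}.$$

Hence the three sequences that tend to zero in Theorem 3.1 are square summable.

**Remark 5.2** The steps enter the proof only through $\tau_n\ge\epsilon$ and $\tau_n\|d_n\|^2\le2(1-\epsilon)E_n$. When $Gz_n\ne0$, the triangle and Cauchy–Schwarz inequalities give

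$$\|d_n\|^2\le\bigl(R_n^{1/2}+\rho_n^{-1/2}\|Gz_n\|\bigr)^2\le(1+\rho_n^{-1})E_n.$$

So the theorems remain true, under their other hypotheses, if (3.2) is widened to

$$\epsilon\le\tau_n\le(1-\epsilon)\frac{2\rho_n}{1+\rho_n}.$$

The factor $1-\epsilon$ cannot be omitted. Take $H_1=H_2=H_3=\mathbb R$, $p=r=1$, $U_1=0$, $T_1=I$, $Ax=ax$ with $a\ne0$, $B=0$ and $x_0\ne0$. Then $\rho_n=a^{-2}$, and the step $\tau_n=2\rho_n/(1+\rho_n)$ gives $x_{n+1}=-x_n$.

## 6 Conclusion

Under the hypotheses of Zhao and Zong, weak convergence of their parallel, cyclic and mixed algorithms follows from the single inequality (3.6), demiclosedness and Opial's argument. The four convergence theorems are theirs. The contribution here is the shorter proof, together with the modest extensions in (3.7) and Section 5.
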